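# Exact Fault-Spacing Thresholds for the TTP Group Membership Algorithm without Re-integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouajjani and Merceron showed that the membership algorithm of TTP returns to a single clique two rounds after its last fault, and they modelled it by counter automata for any number $N$ of stations. We determine how large that clique must be, and how far parametric verification can go, as a function of the time between faults. We consider the algorithm without re-integration, with at most $k\ge2$ asymmetric faults that are at least $\delta$ rounds apart, $0\le\delta\le2$. Up to an additive error of at most 5, the least possible number of surviving stations is
$$N\cdot\min\{2^{-k},\ \tfrac13\max(0,\ \delta-2+2^{2-k})\}.$$
For rational $\delta$, checking an $\omega$-regular property of the sequence of slots for all $N$ is decidable if and only if $\delta\ge2-2^{1-k}$. Below this threshold, it is undecidable even for regular safety properties of what one station observes.

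**Keywords:** fault-tolerant protocols, group membership, parametric verification, undecidability

## 1 Introduction

A fault-tolerant protocol needs time to recover, so its analysis usually assumes that faults are well separated. This assumption limits the damage that faults can do. It also makes verification easier, since each recovery can be studied alone. We ask how much separation each of these two purposes requires.

We answer the question for the membership algorithm of the time-triggered protocol TTP/C. Its $N$ stations broadcast in turn, and a station shuts down unless it has accepted a majority of the messages of the last round. A fault can split the stations into groups that reject each other's messages. Bouajjani and Merceron [4] proved that at most one group is left two rounds after the last fault, however close the faults are. For each number $k$ of faults, they also abstracted the algorithm into a counter automaton, which they checked mechanically for $k=1$.

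These results leave two things open. They give no bound on the size of the remaining group after several faults. Nor do they give a decision procedure, since the analysis of a counter automaton need not terminate. We settle both points for executions with at most $k\ge2$ faults, consecutive faults being at least $\delta$ rounds apart. As in the automata of [4], stations that have shut down do not re-integrate.

Our first result is the worst-case number of survivors, for all $k$, $\delta$ and $N$, up to an absolute additive constant. An isolated fault can roughly halve the system. A fault that falls into the second round of the previous recovery can do much more, because the losers of the previous fault still count in the majority tests.

Our second result is the exact spacing at which parametric model checking becomes decidable. Above it, all majority tests can be checked with linear constraints and one counter. Below it, the last two faults can make the tests simulate a two-counter machine. The algorithm is fixed in this reduction, and only the property varies.

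Together the results give three thresholds.

| Statement about $k\ge2$ faults | Holds exactly when |
|---|---|
| $N/2^k-O(1)$ stations always survive, as with isolated faults | $\delta\ge2-2^{-k}$ |
| Parametric model checking is decidable ($\delta$ rational) | $\delta\ge2-2\cdot2^{-k}$ |
| The guaranteed number of survivors grows with $N$ | $\delta>2-4\cdot2^{-k}$ |

For two faults, the thresholds are $7/4$, $3/2$ and $1$. All three tend to the recovery time of two rounds as $k$ grows.

Section 2 fixes the model, and Section 3 counts the survivors. Sections 4 and 5 prove decidability and undecidability. Section 6 discusses related work.

## 2 Description of the Protocol

We follow [4]. The stations are $0,\dots,N-1$, and slot $t$ is *owned* by station $t\bmod N$. Round $j$ consists of the slots $[jN,(j+1)N)$. Initially all stations are *active*, and the system is in the state it would have after fault-free slots $-N,\dots,-1$.

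### 2.1 Local Information and Clique Avoidance

Station $s$ has a membership vector $m_s\in\{0,1\}^N$, initially all ones, and two counters $CAcc_s$ and $CFail_s$. In its own slot, an active station *tests* whether $CAcc_s>CFail_s$. If so, it sends a *frame*, which it counts as accepted, and sets its counters to 1 and 0. Otherwise it *leaves*: it becomes inactive, and this slot and all its later slots are silent.

A *fault* occurs in a slot in which a frame is sent. It *hits* an arbitrary set of active stations other than the sender. An active station $r$ *accepts* a frame from $s\ne r$ if it is not hit and $m_r=m_s$, and it then increments $CAcc_r$. Otherwise it *rejects* the frame, increments $CFail_r$ and clears $m_r[s]$. Thus, as in [4], the checksum detects every difference between vectors. In a silent slot, the active stations only clear the owner's bit.

### 2.2 Implicit Acknowledgment

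After sending, $s$ examines the following frames until it accepts one. *CheckIb* passes on a frame from $s'$ if $s$ is not hit and $m_{s'}$ equals $m_s$ with bit $s$ cleared and bit $s'$ set. After the first such frame, *CheckIIb* passes on a later frame if $s$ is not hit and the sender's vector equals the current $m_s$ with bit $s$ cleared and bit $s'$ set.

If both checks pass before $s$ has accepted a frame, then $s$ *withdraws*. The other stations notice this only at the next slot of $s$. We therefore count $s$ as active until that slot, in which it leaves without a test.

### 2.3 Classes and Margins

Two stations are *separated* at the first slot in which one accepts a frame and the other rejects it. A *class* is a maximal set of active stations no two of which have been separated. The next two lemmas adapt Propositions 3 and 7 and Theorem 4 of [4].

**Lemma 1.** *(a) Two active stations have equal vectors if and only if they are in the same class. (b) A station can withdraw only if its last frame was faulty.*

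*Proof.* Note that $m_r[x]=1$ exactly when $r$ accepted a frame in the latest slot of $x$.

(a) Equal decisions give equal vectors. Suppose that $u$ accepts and $v$ rejects the frame of $x$ in slot $\tau$. They differ at bit $x$ until slot $\tau+N$. Before then, $v$ either leaves or sends a frame that $u$ rejects. In the latter case they differ at bit $v$ from then on. Likewise, they differ at bit $u$ once $u$ has sent again.

In particular, whenever one of them sends, they differ at a bit other than the sender's. So it is immaterial that CheckIa of [4] sets the sender's bit before comparing.

(b) Suppose that $s$ sends a non-faulty frame in slot $t$, and that CheckIb passes on a frame of $s'$ in slot $t'\in(t,t+N)$. Then $s'$ rejected the frame of $s$, so the two were separated at some $\tau<t$.

If $\tau>t'-N$, the owner of $\tau$ is a third station, and the two vectors differ at its bit. Suppose instead that $\tau\le t'-N$. Since $s'$ passes its test despite a rejection, it accepted a frame of a third station in $(t'-N,t')$. By (a), $s$ rejected that frame. In both cases CheckIb cannot pass. ∎

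Hence classes split only at faults, and only the sender's class splits. The *window* of slot $t$ is $[t-N,t)$. It contains exactly one frame from each station that is active before slot $t$. The *margin* $b_C(t)$ of a class $C$ is the number of frames in the window that $C$ accepted, minus the number that it rejected. A station of $C$ passes its test in slot $t$ if and only if $b_C(t)>0$.

**Lemma 2.** *Suppose that no fault occurs in $(t-N,t']$ and that a station of class $C$ sends in slot $t\le t'$. Then all frames in $[t,t']$ come from $C$.*

*Proof.* Each frame in the windows concerned is accepted by its sender's class only. So a station passes its test exactly when its class is a strict majority of the active stations. This holds for $C$ in slot $t$. It continues to hold, since nobody leaves by withdrawal in $(t,t']$, by Lemma 1. ∎

## 3 Counting the Survivors

Let $k\ge2$ and $0\le\delta\le2$. A *$(k,\delta)$-execution* has at most $k$ faults, in slots $t_1<t_2<\cdots$ with $t_{i+1}-t_i\ge\delta N$. Its *survivors* are the stations that never leave. Throughout the paper we write
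$$\mu=(2-\delta)N,\qquad n_i=2^{1-i}N.$$

### 3.1 Introductory Example

Take $N=11$, $B=\{0,1,2,3,8\}$, $X=\{4,5,6,7\}$ and $Y=\{9,10\}$. In round 0, station 0 sends a faulty frame that hits $X\cup Y$. In round 1, station 4 sends a faulty frame that hits $Y$. The pairs $(CAcc,CFail)$ at the tests are as follows.

| station | 0 | 1 | 2 | 3 | 4 to 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| round 0 | 11, 0 | 11, 0 | 11, 0 | 11, 0 | 7, 4 | 7, 4 | 6, 5 | 6, 5 |
| round 1 | 5, 6 | 4, 6 | 3, 6 | 2, 6 | 6, 1 | 1, 6 | 2, 4 | 1, 4 |

Only $X$ survives. We may insert any number of pairs "a station of $B$, a station of $Y$" after station 7, and all of these leave too. So two faults $N+4$ slots apart can reduce an arbitrarily large system to four stations.

### 3.2 The Effect of Overlapping Faults

We first analyse one fault that interrupts the previous recovery, and then iterate. In this subsection, consecutive faults are more than $N$ slots apart. This is automatic when $\mu<N$.

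The *overlap* of fault $i$ is the possibly empty interval $I_i=[t_i,t_{i-1}+2N)$, with $I_1=\emptyset$. It has at most $\mu$ slots, and fewer than $N$. Call fault $i$ *orderly* if, just before it, the active stations form the sender's class $A$ and at most one other class $B$, and every station of $B$ owns a slot of $I_i$. The first fault is orderly.

Consider an orderly fault in slot $T$, with overlap $I$. Let $a=|A|$ and $\beta_0=|B|$. Since the sender passes its test, $a>\beta_0$. Let $g$ be the number of active stations that own a slot of $I$, and let $\gamma$ be the number of stations of $A$ that do not. The quantity that controls the damage is
$$\Phi=2a-g=(a-\beta_0)+\gamma .$$

The fault splits $A$ into $X$, which accepts the frame, and $Y$, which rejects it. For $T\le t\le T+N$, let $\alpha(t)$ and $\beta(t)$ be the numbers of stations of $A$ and of $B$ that are active before slot $t$. Let $x(t)$ and $y(t)$ be the numbers of frames sent by $X$ and by $Y$ in $[T,t)$, and put $e(t)=\max(x(t),y(t))$. Counting the frames in the window gives
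$$b_X=\alpha-\beta-2y,\qquad b_Y=\alpha-\beta-2x,\qquad b_B=\beta-\alpha. \tag{1}$$

Nobody leaves by withdrawal in $[T,T+N)$. When a station of $A$ first fails its test, we have $\alpha=a$, and therefore $a-\beta_0\le2e$. Hence
$$\Phi\le2e(t)+\gamma\quad\text{if a station of $A$ leaves in }[T,t). \tag{2}$$

**Proposition 3.** *After slot $T+N$ there is a class $W$, the winner, which is at least as large as every other class (and is empty if no station is left). Up to the next fault, the stations of $W$ always send, and every other station leaves at its next slot, which precedes $T+2N$. Moreover:*

1. *$|W|\ge\min(a/2,\Phi/3)-1$.*
2. *If $g\le a$, then the next fault, if any, is orderly and has $a'=|W|$.*
3. *If in addition no station owns slots in both overlaps, then that fault has $\Phi'\ge a-\mu-2$.*

*Proof.* Suppose first that a station of $B$ sends, for the first time in slot $t\in I$. Then $\beta(t)>\alpha(t)$, so some station of $A$ has left. By (1), $b_B$ remains positive. At $T+N$, the class $B$ is a strict majority that does not contain the sender of the faulty frame, so it is the winner. By (2),
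$$|W|=\beta(t)>\alpha(t)\ge e(t)+\gamma\ge\Phi/2 .$$
Also $g\ge(a-\alpha(t))+\beta(t)>a$, so items 2 and 3 are vacuous.

Suppose now that all of $B$ leaves during $I$. At $T+N$ only $X$ and $Y$ remain, and the larger has size $M=e(T+N)$. From then on, a station passes its test exactly when its class is strictly larger than the other. In slot $T+N$, the sender of the faulty frame either leaves or belongs to the strictly larger class.

If the sizes differ after that slot, the larger class is the winner. If they are equal, the next active owner leaves and the other class is the winner. So $|W|\ge M-1$, and item 2 follows.

Let $t^*=T+|I|$ and $\alpha^*=\alpha(t^*)=x(t^*)+y(t^*)+\gamma$. We claim that $\alpha^*\le2M$. This is clear if nobody leaves in $[t^*,T+N)$. Otherwise, apply (1) with $\beta=0$ at the first departure in that interval.

If no station of $A$ leaves during $I$, then $\alpha^*=a$, so $M\ge a/2$. Otherwise (2) gives $\Phi\le e(t^*)+\alpha^*\le3M$. This proves item 1.

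Under the hypothesis of item 3, we have $g'\le\min(\gamma,\mu)$. Hence $\Phi'+2\ge\alpha^*-\min(\gamma,\mu)$. If $\alpha^*=a$, we are done. Otherwise, by (2) and $\Phi\ge2a-\mu$,
$$\alpha^*-\min(\gamma,\mu)\ \ge\ e(t^*)+\max(0,\gamma-\mu)\ \ge\ e(t^*)+\frac{\gamma-\mu}2\ \ge\ \frac{\Phi-\mu}2\ \ge\ a-\mu .\qquad∎$$

We write $a_i$, $g_i$, $\Phi_i$ for the values at fault $i$.

**Lemma 4.** *If $\mu\le n_j$ and $n_j\ge3$, then every fault $i\le j$ is orderly and has $a_i\ge n_i-3$.*

*Proof.* We have $a_1=N$. Suppose that the claim holds for some $i<j$. Then $n_i\ge6$, so $g_i\le n_i/2\le a_i$ and $\Phi_i\ge3n_i/2-6$. By Proposition 3, fault $i+1$ is orderly and $a_{i+1}\ge n_i/2-3$. ∎

### 3.3 The Exact Bound

Our constructions use two kinds of isolated faults.

**Lemma 5.** *Suppose that the active stations form one class $V$, and that the previous fault, if any, is at least $2N$ slots before slot $T$.*

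*(a) Let $U\subset V$ with $|U|>|V|/2$. If a station of $V\setminus U$ sends a faulty frame in slot $T$ that hits $U$, then the winner is all of $U$.*

*(b) Let $V$ be the disjoint union of $A$ and $B$, with $|A|=|B|+\varepsilon$ and $\varepsilon\ge1$. Suppose that a station of $B$ sends a faulty frame in slot $T$ that hits $A$, and that the last $\varepsilon$ active owners in $[T,T+N)$ are in $A$. Then all of $V$ sends in $[T,T+N)$, and $A$ is the winner.*

*Proof.* In (a), a station of $U$ that takes its test in $[T,T+N)$ has accepted the last frames of all of $U$, and has rejected fewer than $|U|$ frames. In (b), every station has rejected at most $|B|$ of the $|V|$ frames in its window when it takes that test. In both cases, the stated winner is a strict majority at $T+N$ and does not contain the sender of the faulty frame. ∎

Put $w_0=N$ and $w_{i+1}=\lfloor w_i/2\rfloor+1$, so that $w_i\le2^{-i}N+2$. By Lemma 5(a), at most $i$ faults, as far apart as we like, reduce the active stations to any prescribed set of size $w_i$.

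**Theorem 6.** *Let $k\ge2$, $0\le\delta\le2$ and*
$$\sigma_k(\delta)=\min\{2^{-k},\ \tfrac13\max(0,\ \delta-2+2^{2-k})\}.$$
*For every $N$, the least number of survivors of a $(k,\delta)$-execution lies between $\sigma_k(\delta)N-3$ and $\sigma_k(\delta)N+5$.*

*Proof.* Put $n=n_{k-1}$. Then $\sigma_k(\delta)N=\min\{n/4,\ \max(0,n-\mu)/3\}$.

*Lower bound.* A single fault leaves at least $N/2-1$ survivors, by Proposition 3. Since $\sigma_k$ is nonincreasing in $k$, it suffices to treat exactly $k$ faults. We may assume that $\sigma_k(\delta)N>3$, so that $\mu<n-9<N$.

By Lemma 4, fault $k-1$ is orderly and $a_{k-1}\ge n-3>\mu$. So fault $k$ is orderly too.

No station owns slots in both $I_{k-1}$ and $I_k$. For $k=2$, this holds because $I_1$ is empty. For $k\ge3$, we have $\mu<N/2$, and modulo $N$ the two overlaps lie in $[t_{k-1},t_{k-1}+\mu)$ and $[t_{k-1}-\mu,t_{k-1})$.

Proposition 3 now gives
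$$a_k\ge\min\Big(\frac n2,\frac{2n-\mu}3\Big)-3,\qquad\Phi_k\ge n-\mu-5 .$$
Apply it once more, to fault $k$. Since $(2n-\mu)/6\ge(n-\mu)/3$, there are at least $\min(n/4,(n-\mu)/3)-3$ survivors.

*Upper bound.* Isolated faults can leave $w_k\le n/4+2$ survivors. For the other term, put
$$w=w_{k-2}\le n+2,\qquad r=\max\big(2,\lceil(w-\mu+2)/3\rceil\big).$$
Then $r+2\le\max(0,n-\mu)/3+5$, so it suffices to leave at most $r+2$ survivors. If $w\le4r$, then already $w_k\le r+2$. Otherwise write $w=4r+2h+\varepsilon$, with $h\ge0$ and $\varepsilon\in\{1,2\}$.

Use at most $k-2$ isolated faults to keep only station 0 and the last $w-1$ stations. Assign these stations, in order, to three sets according to the word
$$B^{2r}\;Y^{r-2}\;X^{r+2}\;(BY)^h\;Y^{\varepsilon}.$$
After waiting at least $2N$ slots, let station 0 send a faulty frame that hits $A=X\cup Y$. By Lemma 5(b), every active station sends in this round.

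In the next round, the first $2r$ stations leave. Let the first station of $X$ send a faulty frame in that round, hitting $Y$. This is station $N-w+3r-2$, so the two faults are $2N-w+3r-2\ge2N-\mu$ slots apart. They are also more than $N$ slots apart, so (1) applies.

At the last fault, $\alpha-\beta=2r+\varepsilon$. All of $X$ sends, and $x$ becomes $r+2$. Each remaining station of $B$ then finds $\alpha-\beta=2r+\varepsilon>0$ and leaves. Each station of $Y$ finds $\alpha-\beta\le2r+\varepsilon+1<2x$ at its next slot and leaves. Only the $r+2$ stations of $X$ can survive. ∎

**Corollary 7.** *Fix $k\ge2$ and $0\le\delta\le2$. Every $(k,\delta)$-execution has at least $N/2^k-O(1)$ survivors if and only if $\delta\ge2-2^{-k}$. If $\delta>2-2^{2-k}$, there are always $\Omega(N)$ survivors. Otherwise, for every $N$, some $(k,\delta)$-execution has at most five.*

## 4 Automatic Verification: the Case of Distant Faults

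The *view* of an execution is what station 0 observes. It is an infinite word over $\Sigma=\{\sharp,\oplus,\ominus,\circ\}$, with one letter per slot:

- $\sharp$ if station 0 sends;
- $\oplus$ if it accepts the frame of another station;
- $\ominus$ if a frame is sent that it does not accept;
- $\circ$ if the slot is silent.

The *trace* also records, for each slot, whether the slot is faulty, whether its owner is station 0, whether its owner is active, and which earlier faults hit its owner.

The problem $\mathrm{MC}(k,\delta)$ takes as input a Büchi automaton $\mathcal A$ that describes forbidden traces. It asks whether $\mathcal A$ accepts the trace of some $(k,\delta)$-execution, for some $N$.

In this section we assume that $\delta\ge2-2^{1-k}$, that is, $\mu\le n_k$. We first show that almost all tests are settled by a bounded number of linear inequalities. We then encode executions as words.

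### 4.1 Cutting an Execution into Intervals

Consider an interval of slots with first slot $t$, containing no fault after $t$. Let $C$ be a class that exists after slot $t$, or the class of the owner of $t$. The *rise* and the *fall* of $b_C$ are the sums of its increases and of its decreases between consecutive slots of the interval. Call $C$ *plain* on the interval if one of the following holds:

1. no station of $C$ takes a test there;
2. $b_C(t)-\text{fall}>0$;
3. $b_C(t)+\text{rise}\le0$.

In case 2, all tests of $C$ in the interval succeed. In case 3, they all fail.

Plainness is inherited by subintervals, and every class is plain on a single slot. If $b_C$ is nonincreasing, then one cut, at the first slot where $b_C\le0$, makes $C$ plain on both parts.

**Proposition 8.** *Let $\delta\ge2-2^{1-k}$ and $N\ge2^{k+1}$. Every finite prefix of a $(k,\delta)$-execution can be cut into at most $20k$ intervals, with faults only in their first slots, so that every class is plain on every interval, with at most one exception. The exception concerns one class on one interval of at most $N$ slots.*

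*Proof.* Before the first fault, the margin is constant. By Lemma 4, each fault $i$ is orderly and has $a\ge n_i-3$. We cut the time from its slot $T$ to the next fault into at most 19 intervals.

*The overlap $I$.* Make singletons of the last four slots of $I$ that are owned by $A$, or of all of them if there are fewer. Each singleton is followed by a stretch of $I$ in which only $B$ takes tests. There $b_B$ is nonincreasing, by (1), so each stretch needs at most two intervals.

Let $I'$ be the part of $I$ before these singletons, and suppose that it is nonempty. If $X$ and $Y$ own $h_X$ and $h_Y$ slots of $I'$, then
$$h_X+h_Y+\beta_0\le\mu-4<a. \tag{3}$$
On $I'$, the margin $b_B$ starts at $\beta_0-a$ and rises by at most $h_X+h_Y$. So $B$ is plain. The margins $b_X$ and $b_Y$ both start at $a-\beta_0$.

If $i<k$, then $2(\mu-4)\le n_i-8<a$. Each of the two margins falls by at most $2(h_X+h_Y)<a-\beta_0$. So $X$ and $Y$ are both plain.

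If $i=k$, assume that $h_Y\le h_X$; the other case is symmetric. As long as no station of $X$ has left, $b_X$ falls only at slots of $Y$. By (3), its fall is then at most $2h_Y\le h_X+h_Y<a-\beta_0$. Hence no station of $X$ leaves in $I'$, and $X$ is plain. The class $Y$ on $I'$ is the exception.

*The rest of $[T,T+N)$.* Here $B$ has no slot, and $b_X$ and $b_Y$ are nonincreasing. Three intervals suffice.

*From $T+N$ on.* Make $T+N$ a singleton, and cut again at the next slot of the winner $W$. The margin of $W$ is positive there and does not fall afterwards. The margin of another class $C$ rises only when a station of a third class leaves. So its initial value plus its rise is at most $|C|-|W|\le0$. Again three intervals suffice. ∎

### 4.2 A Decision Procedure

We use two classical theorems. A set of finite words defined in monadic second-order logic is effectively regular [5]. The set of letter-count vectors of a context-free language is effectively definable in Presburger arithmetic [12]. By the second theorem, one can decide whether a context-free language contains a word whose letter counts satisfy given linear constraints.

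**Theorem 9.** *For $k\ge2$ and rational $\delta$ with $2-2^{1-k}\le\delta\le2$, the problem $\mathrm{MC}(k,\delta)$ is decidable.*

*Proof.* Each $N<2^{k+1}$ gives a finite-state system, which we check directly. Let $N\ge2^{k+1}$.

*Bounding the time.* Call two finite words equivalent if they connect the same pairs of states of $\mathcal A$, and also the same pairs by runs that visit an accepting state. Let $K$ be the number of equivalence classes.

Call a round *quiet* if neither it nor the three preceding rounds contain a fault. By Proposition 3, consecutive quiet rounds start in the same configuration and have the same trace $v$. Every positive power of $v$ is equivalent to some $v^j$ with $1\le j\le K$. So each finite run of quiet rounds can be shortened to between 1 and $K$ rounds. This preserves acceptance, and the faults on its two sides stay more than $2N$ slots apart.

We may therefore assume that all faults and departures occur before round $R=k(K+4)$.

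*Encoding.* We describe a candidate execution by a word of length $N$ over a finite alphabet. The letter of a station records the faulty frames it sends and their rounds, the faults that hit it, and the round in which it leaves, if any. The letters also mark the first slots of at most $20k$ intervals that cover the first $R$ rounds, with every faulty slot marked.

We name a class by its sequence of decisions on the faulty frames so far. Following Lemma 1, the word prescribes that a station accepts a frame when it is not hit and has agreed with the sender on all earlier faulty frames. This defines decisions, vectors and margins from the word alone, whether or not the prescribed departures are correct.

A slot is a position of the word together with one of boundedly many rounds. So decisions and vector bits are first-order definable, and hence so are the two checks of Section 2.2. The following conditions are therefore regular:

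- The faults are well formed: they occur in order, each has one sender, which sends in that slot, and each hits only other active stations.
- Every station that withdraws leaves in its next slot.
- The trace $v_0\cdots v_{R-1}v_R^\omega$ is accepted, where $v_j$ is the trace of round $j$. A finite automaton can compute the equivalence class of each $v_j$.

*Checking the spacing and the plain classes.* The number $N$ and the times of the faults are integer linear combinations of sizes of definable sets of positions. So is the margin of a class at a marked slot. So are its rise and fall on a marked interval, because $b_C(t+1)-b_C(t)$ depends only on the slots $t$ and $t-N$.

We record membership in these finitely many sets in the letters, and check the records by a finite automaton. All these numbers then become linear forms in the letter counts. In particular, the spacing condition becomes a linear constraint.

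We enumerate the choices of the exceptional pair of a class and an interval, and of case 1, 2 or 3 for every other pair. For each such other pair, we impose the inequality of its case, if any. We also require that the word prescribes no test, only successes, or only failures, respectively.

*Checking the exception.* The exceptional interval has at most $N$ slots. So it consists of at most two pieces, each inside one round, on disjoint ranges of positions.

Before each piece, we insert a run of fresh letters that encodes a signed integer in unary. The finite automata above ignore these letters. A linear constraint equates the integer with the margin at the start of the piece. A one-counter automaton loads the integer, updates it at each position, and compares its sign with every prescribed outcome for the exceptional class.

*Conclusion.* We have obtained finitely many context-free languages with linear constraints. If an execution is accepted, then by Proposition 8 one of them has a solution. Conversely, in a solution, each prescribed outcome agrees with the margin defined by the word. By induction on slots, the word then describes the true execution with those faults. ∎

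The case of one fault is included: take $k=2$ and $\delta=2$, and let $\mathcal A$ reject all traces with a second fault.

## 5 Automatic Verification: the Case of Close Faults

Now let $\delta<2-2^{1-k}$. We show that the margins of $X$ and $Y$ after the last fault can serve as two counters. The main difficulty is that station 0 observes very little. It does not see when faults occur, or why a slot is silent. We will recover this information from two consecutive rounds of its view.

### 5.1 Margins as Counters

A *two-counter machine* is a finite graph with an initial and a final node. Its edges are labelled $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{zero}_j$, for $j=1,2$. A decrement requires counter $j$ to be positive, and a zero test requires it to be zero. The machine *halts* if some path from the initial to the final node can be executed from $(0,0)$. Halting is undecidable [11]. We may assume that all paths to the final node end with $\mathrm{zero}_1\,\mathrm{zero}_2$.

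Equation (1) suggests four *steps* on a pair $(p,q)$ of integers, which stands for $(b_X,b_Y)$.

| step | event | condition | change of $(p,q)$ |
|---|---|---|---|
| $\mathtt B$ | a station of $B$ leaves | none | $(+1,+1)$ |
| $\mathtt X$ | a station of $X$ sends | $p>0$ | $(0,-2)$ |
| $\mathtt Y$ | a station of $Y$ sends | $q>0$ | $(-2,0)$ |
| $\mathtt D$ | a station of $X\cup Y$ leaves | $\min(p,q)\le0$ | $(-1,-1)$ |

A pair of positive integers *represents* the counter values $(\lceil p/2\rceil-1,\lceil q/2\rceil-1)$. Define
$$\mathrm{inc}_1=\mathtt{BBX},\qquad\mathrm{dec}_1=\mathtt{YXBBY},\qquad\mathrm{zero}_1=\mathtt{YDBBBX}.$$
Direct calculation shows the following.

- $\mathrm{inc}_1$ is executable from every positive pair, and adds $(2,0)$.
- $\mathrm{dec}_1$ is executable exactly when $p>2$ and $q>0$, and subtracts $(2,0)$.
- $\mathrm{zero}_1$ is executable exactly when $p\in\{1,2\}$ and $q>0$, and changes nothing.

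For counter 2, we exchange $\mathtt X$ and $\mathtt Y$. A seventh operation, $\mathrm{start}$, is the word $\mathrm{zero}_1\mathrm{zero}_2$. Among all pairs of integers, it is executable exactly from those that represent $(0,0)$.

Number the operations from 1 to 7. The *code* of operation $j$ is its word followed by the tag
$$H_j=\mathtt B^{\,j}\,\mathtt X\,\mathtt B^{\,8-j}\,\mathtt X^3\,\mathtt Y^4 .$$
Every tag has length 16, is executable from every positive pair, and changes nothing.

Let $\mathcal C$ be the regular set of words consisting of the code of $\mathrm{start}$, followed by the codes along a path from the initial to the final node. The calculations above prove the next lemma.

**Lemma 10.** *If a word of $\mathcal C$ is executable from some pair of integers, then the machine halts. If the machine halts, then some word of $\mathcal C$ leads from $(1,1)$ to $(1,1)$, with $p\ge-2$ throughout.*

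### 5.2 The Forbidden Views

Each step will be played by one station, which station 0 observes in two consecutive rounds. The two observations are given by the following morphisms.

| | $\mathtt B$ | $\mathtt X$ | $\mathtt Y$ | $\mathtt D$ |
|---|---|---|---|---|
| $\varphi$ (first round) | $\ominus$ | $\oplus$ | $\oplus$ | $\oplus$ |
| $\psi$ (second round) | $\circ$ | $\oplus$ | $\ominus$ | $\circ$ |

Let $\Delta=\{\oplus,\ominus,\circ\}$ and $E=\sharp\,\Sigma^*\,\sharp\,\Sigma^*{\ominus}\,\Sigma^*$. Define the regular language
$$L=E^{k-2}\cdot\sharp\,\Sigma^*\cdot\sharp\,{\ominus}\,\Delta^*\varphi(\mathcal C)\cdot\sharp\,\Delta^*{\oplus}{\ominus}\,\Delta^*\psi(\mathcal C)\cdot\sharp .$$

**Proposition 11.** *If an execution with at most $k$ faults, at any spacing, has a view with a prefix in $L$, then the machine halts.*

*Proof.* Station 0 is active throughout the prefix. So the last three letters $\sharp$ are in slots $P$, $P+N$ and $P+2N$, for some $P$. The rounds that start at $P$ and $P+N$ end with $\varphi(z)$ and $\psi(z')$, for some $z,z'\in\mathcal C$.

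*Locating the faults.* Lemma 2 gives the following rule: if one of two slots $t<t'$ shows $\ominus$ and the other shows $\sharp$ or $\oplus$, then a fault occurs in $(t-N,t']$.

By this rule, each factor $E$ contains a fault. The letters $\sharp\ominus$ at $P$ give a fault in $(P-N,P+1]$, which comes after those factors. The letters $\oplus\ominus$ are in slots $t,t+1$ with $t>P+N$, and they give a fault in $(P+1,t+1]$. This accounts for all $k$ faults.

Every tag ends with $\mathtt Y$, so the prefix ends with $\ominus\,\sharp$. The rule then gives a fault in $[P+N,P+2N]$, which can only be the $k$-th. Hence no fault occurs in $(P+1,P+N)$, and the last fault occurs after $\varphi(z)$ and before $\psi(z')$.

*The words $z$ and $z'$ are equal.* A station that shows $\oplus$ in the second round has not been separated from station 0. So it showed $\oplus$ in the first round too.

Both words end at station $N-1$, so their last tags $H_i$ and $H_j$ occupy the same stations. Letter $j+1$ of $\psi(H_j)$ is $\oplus$. Letter $j+1$ of $\varphi(H_i)$ is $\oplus$ only if $i=j$. So the last codes are equal. Remove them and repeat the argument. Since $\mathrm{start}$ occurs only at the beginning of each word, $z=z'$.

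*The word $z$ is executable.* Let $A$ be the class of station 0 after slot $P+1$. After the last fault, it consists of at most two classes. Call the one that contains station 0 $X$, and the other $Y$. The class $Y$ exists, because a station playing $\mathtt Y$ is in $A$ and sends a non-faulty frame that station 0 rejects.

Follow $(p,q)=(b_X,b_Y)$ through the slots of $\psi(z)$. In each slot, the owner's previous frame drops out of the window.

- At a letter $\mathtt B$, that frame was rejected by both classes, and no frame replaces it.
- At a letter $\mathtt X$ or $\mathtt Y$, it was accepted by both classes. The owner passes its test, and the new frame is accepted only by $X$ or only by $Y$, respectively.
- At a letter $\mathtt D$, it was accepted by both classes, and no frame replaces it. The owner is in $X\cup Y$. It has not withdrawn, by Lemma 1(b), so it fails its test.

These are the conditions and changes of the four steps. By Lemma 10, the machine halts. ∎

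**Proposition 12.** *If the machine halts and $\delta<2-2^{1-k}$, then some $(k,\delta)$-execution has a view with a prefix in $L$.*

*Proof.* Take $z\in\mathcal C$ as in Lemma 10, and let $\ell$ be its length. A step $\mathtt B$ raises $p+q$ by 2, and every other step lowers it by 2. So exactly half of the letters of $z$ are $\mathtt B$. For a large integer $d$, put
$$w=1+4d+\ell,\qquad N=2^{k-2}(w-1)+1 .$$
Then $w_{k-2}=w$.

Apply Lemma 5(a) $k-2$ times, to keep only stations 0 and 1 and the last $w-2$ stations. Allot four rounds to each of these faults, and place it in the second of them. Each fault hits station 0, so each group of four rounds gives a factor $E$. Add one fault-free round.

Assign to the active stations other than 0, in order, the letters of
$$\mathtt B^{2d}\,\mathtt X^d\,\mathtt Y^d\,z .$$
Let $B$ consist of the stations with letter $\mathtt B$. Let $A$ consist of the other active stations, including 0. Then $|A|=|B|+1$.

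Station 1 now sends a faulty frame that hits $A$. By Lemma 5(b), all active stations send in the $N$ slots that start with this fault. The view of this round is $\sharp\,{\ominus}\,{\circ}^{N-w}{\ominus}^{2d-1}{\oplus}^{2d}\varphi(z)$.

In the next round, station 0 sends and the first $2d$ stations of $B$ leave. The first station with letter $\mathtt X$ then sends the last faulty frame. It hits the stations with letter $\mathtt Y$. It also hits those stations with letter $\mathtt D$ at which the run of $z$ from $(1,1)$ has $q\le0$.

At this fault, $\alpha-\beta=2d+1$. By (1), the stations of $\mathtt X^d\mathtt Y^d$ all send, and afterwards $(b_X,b_Y)=(1,1)$. From there, the margins follow the run of $z$. Indeed, the stations with letters $\mathtt X$ and $\mathtt Y$ send, and those with letter $\mathtt D$ leave. Those with letter $\mathtt B$ leave as well, because
$$b_B=-(b_X+2y)\le2-2d\le0 .$$
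The view of this round is $\sharp\,{\circ}^{N-w+2d}{\oplus}^d{\ominus}^d\psi(z)$. Finally station 0, which is in $X$, has margin 1 and sends. So the view has a prefix in $L$.

The last two faults are $2N-(2d+\ell+1)$ slots apart, and all other gaps exceed $2N$. As $d$ grows, $(2d+\ell+1)/N$ tends to $2^{1-k}$, which is less than $2-\delta$. So the spacing condition holds for large $d$. ∎

Propositions 11 and 12, together with Theorem 9, give the threshold.

**Theorem 13.** *Let $k\ge2$, and let $\delta\in[0,2]$ be rational. Then $\mathrm{MC}(k,\delta)$ is decidable if and only if $\delta\ge2-2^{1-k}$. For smaller $\delta$, it is undecidable even whether some view has a prefix in a given regular language over $\Sigma$.*

For each fixed $N$ the problem is decidable, so the violated properties can be enumerated. This has the following consequence.

**Corollary 14.** *Let $k\ge2$, and let $\delta$ be rational with $0\le\delta<2-2^{1-k}$. The regular safety properties of views that hold in all $(k,\delta)$-executions are not recursively enumerable. Hence every sound and effective verification method fails to prove some of them. Moreover, no computable function of a violated property bounds the number of stations in its smallest counterexample.*

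## 6 Conclusion

For $k\ge2$ faults and no re-integration, the spacing between faults can be reduced from two rounds to $2-2^{-k}$ rounds at the cost of only a constant number of survivors in the worst case. It can be reduced to $2-2^{1-k}$ rounds without losing decidability. At $2-2^{2-k}$ rounds, the single clique may contain only a bounded number of stations. None of these constants can be improved.

The undecidability concerns properties given as input. It is no obstacle to verifying the particular property of clique avoidance.

**Related Work:** The closest work is [4], from which we take the model and the partition into classes. Equation (1) is a variant of its formulas for the two local counters. Its property P2 says that the larger side of an isolated fault sends throughout the first round, which is the idea behind Lemma 5(a). It also gives a two-fault example with one survivor out of four, and observes that position in the ring can outweigh size.

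Bauer and Paulitsch [3] analyse a single fault by hand. Katz, Lincoln and Rushby [9] treat a related membership algorithm, and Pfeifer [13] treats that of TTP, both under restrictive fault hypotheses; see also the survey [14]. Bardin, Finkel and Leroux [2] verify one two-fault scenario with the tool FAST. Steiner, Paulitsch and Kopetz [15] study recovery after upsets of many components. We know of no earlier publication that determines the number of survivors, or the decidability of verification, as a function of the spacing of faults.

Parametric verification is undecidable in general [1], and also for several models of threshold-guarded algorithms [6, 8]. In those results, the algorithm is part of the input. The idea of letting the specification schedule the simulation of a counter machine appears in [8]. Our decision procedure combines automata with linear constraints in the manner of Ibarra [7] and of Klaedtke and Rueß [10]. Its new ingredient is Proposition 8.

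**Future Work:** The main open case is re-integration, where active stations are no longer only removed and the proof of Proposition 3 does not apply. We have also not determined the complexity of the decidable case. Finally, we do not know whether undecidability persists when the observer can only tell frames from silence.
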